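# Lower Bounds for Gradient-Descent-Ascent with Slingshot Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shugart and Altschuler showed that gradient-descent-ascent (GDA) converges when run with *slingshot* stepsizes, which pair each negative step with an adjacent positive one. The squared gradient norm then decays at rate $O(1/T)$ on smooth convex-concave problems. On quadratics, varying the magnitudes of the pairs gives the optimal rate $O(1/T^2)$. They asked whether such acceleration is possible beyond quadratics.

We prove three lower bounds for slingshot schedules that are chosen without looking at the objective, measured at the last or a randomly chosen iterate. First, the rate $1/T$ is optimal up to logarithms if the two players take comparable forward steps in each pair, the magnitudes are deterministic, and any other randomness is independent across pairs. This covers both of their constructions with arbitrary prescribed magnitudes. Second, with comparable forward steps and arbitrary randomness, the error is $\widetilde\Omega(T^{-6/5})$. Third, every slingshot schedule, however random or lopsided, has error $\Omega(T^{-1.96})$.

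The obstruction is that a slingshot pair contains a forward step of one player immediately followed by a forward step of the other. A nonlinear objective can multiply the lengths of these two steps.

## 1 Introduction

We study the problem $\min_x\max_y f(x,y)$, where $f$ is smooth and convex-concave, and the algorithm

$$x_{t+1}=x_t-\alpha_t\nabla_xf(x_t,y_t),\qquad y_{t+1}=y_t+\beta_t\nabla_yf(x_t,y_t).$$

With nonnegative stepsizes, GDA fails even on $f=xy$. Shugart and Altschuler [1] overcame this with a family of schedules containing negative steps. One member achieves squared gradient norm $O(1/T^2)$ on quadratics. Another achieves $O(1/T)$ on all smooth convex-concave objectives, in expectation at a uniformly random even iterate.

Anchored extragradient achieves $O(1/T^2)$ on the whole class [2]. It is asked in [1, §4.1] whether slingshot schedules can do the same. It is also suggested in [1, §1.5] that they might be partially accelerated using ideas from the silver stepsize schedule [3].

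### 1.1 Contribution: limits on slingshot acceleration

We show that full acceleration is impossible for the entire slingshot family. We also show that no deterministic choice of magnitudes in the two constructions of [1], silver or otherwise, improves the exponent of $1/T$.

| Slingshot schedules | Lower bound | Reference |
|---|---|---|
| Balanced, deterministic sizes, independent pairs | $\widetilde\Omega(T^{-1})$ | Theorem 4.5 |
| Balanced, arbitrary randomness | $\widetilde\Omega(T^{-6/5})$ | Theorem 4.6 |
| All, arbitrary randomness | $\Omega(T^{-1.96})$ | Theorem 4.7 |

*Table 1: Worst-case expected squared gradient norm. The first row matches the upper bound of [1] up to logarithms. The best previous lower bound that we know of, in every row, is $\Omega(T^{-2})$ [2].*

The schedules may depend on the horizon and may contain arbitrarily long steps. They may not depend on $f$ or on the observed gradients. The output is the last iterate, or an even iterate selected without looking at $f$. The hard instances have dimension $O(\log T)$. We do not claim that the last two exponents are tight.

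### 1.2 Slingshot schedules and their normal form

Group the iterations into pairs $(2j,2j+1)$ for $0\le j<T$. The definition in [1, §1.2] imposes three conditions on each pair:

1. Some stepsize is negative.
2. The products $\alpha_{2j}\beta_{2j+1}$ and $\alpha_{2j+1}\beta_{2j}$ are nonnegative.
3. Each player's two stepsizes have a nonnegative sum.

If $\alpha_{2j+1}<0$ or $\beta_{2j}<0$, then condition 2 makes both of them nonpositive. The other cases are symmetric. Hence in each pair one player, the *leader*, and the other, the *follower*, use stepsizes

$$\text{leader: }(a_j,\,-a_j'),\qquad\text{follower: }(-c_j',\,c_j),\qquad 0\le a_j'\le a_j,\quad 0\le c_j'\le c_j. \tag{1.1}$$

We call any sequence of pairs of this form a *slingshot schedule*. This slightly enlarges the family, since we allow $a'_j=c'_j=0$. In particular, stopping at a random even time amounts to padding with zero pairs.

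A schedule is *$b$-balanced with sizes $M_j$* if

$$M_j/b\le a_j,\,c_j\le M_j\qquad\text{for all }j.$$

The construction of [1] for quadratics has $a_j=a'_j=c_j=c'_j$. Their construction for general objectives has $a_j=c_j=c'_j$ and $a_j'=0$, and chooses the leaders by independent coins. Both are $1$-balanced whatever magnitudes are used, and so is any interleaving of the two.

### 1.3 Plausibility argument

Suppose that pairs of size $H\gg1$ are separated by stretches of total stepsize $R$. Let the leader slide down a slope $v$ during one stretch.

Its long step overshoots all previous positions by about $Hv$, so a wall placed there can create a gradient of size $Hv$. Convex-concavity allows this gradient to act on a fresh coordinate of the follower. The follower's long step comes next and displaces that coordinate by $H^2v$. This displacement can power a slope $H^2v/R$ throughout the next stretch.

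Stability therefore requires $R\gtrsim H^2$. Bilinear objectives force the total stepsize to be roughly at most $T$, so $\sum H^2\lesssim T$. They also show that gradient norm $\varepsilon$ requires $\sum H^2\gtrsim\varepsilon^{-2}$. Together these give $\varepsilon^2\gtrsim1/T$.

If the timing of the long pairs is random, the wall is in the right place with probability about $H/R$. The stability condition weakens to $R^3\gtrsim H^5$, which explains the exponent $6/5$.

### 1.4 Related work

**Lower bounds for stepsize schedules.** For convex minimization, Ma and Chen [4] showed that predetermined nonnegative stepsizes cannot reach Nesterov's rate. Ye and Liu [5] and Jeong and Hong [6] then identified the silver exponent as optimal, the latter for arbitrary real stepsizes. Tsai et al. [7] proved anytime lower bounds.

We borrow from this line of work the idea of chaining gadgets that punish long steps. Its bounds concern function values and do not yield ours. Wu et al. [8] study stepsize acceleration of extragradient, and its limits, on biaffine problems.

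**Polynomial methods.** Our linear estimates extend the determinant argument in [1, §2.2] and the Bernstein-type bounds in [1, 2].

**Interpolation.** We define hard instances by prescribing their gradients, as in performance estimation [9]. The interpolation conditions for nonsmooth convex-concave functions are known [10]; we include a short proof.

## 2 Preliminaries

### 2.1 Setup

Fix a random slingshot schedule with $T\ge2$ pairs, and write $z=(x,y)$. The *error* $\varepsilon$ of the schedule is defined by

$$\varepsilon^2=\sup\ \mathbb E\|\nabla f(z_{2T})\|^2.$$

The supremum is over all finite dimensions, all $1$-smooth convex-concave $f$ with a saddle point $z^*$, and all $z_0$ with $\|z_0-z^*\|\le1$. For general smoothness $L$ and initial distance $D$, rescaling multiplies every bound by $L^2D^2$.

Put $q_j=a_jc_j$. We write $q_{(1)}\ge q_{(2)}\ge\cdots$ for the sorted values, and likewise $M_{(i)}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

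For a player $P$ with stepsizes $\gamma_t$, let $\Gamma_P(s,t)=\sum_{s\le i<t}\gamma_i$. By (1.1), $\Gamma_P(s,t)$ is nondecreasing along even $t$. At the midpoint of pair $j$:

- If $P$ leads, this sum exceeds its value at the start of the pair by $a_j$, and its value at the end by $a_j'$.
- If $P$ follows, it is at most its value at the start of the pair.

A realization of the schedule is *$V$-bounded* if, for both players, $\sum_t\gamma_t^2\le V^2$ and $|\Gamma_P(s,t)|\le V$ for all $s\le t$.

### 2.2 Random polynomials

**Lemma 2.1.** Let $p$ be a random polynomial of degree at most $d$ with $\mathbb E|p(\sigma)|\le A$ for all $\sigma\in[-\sigma_0,\sigma_0]$. Then

$$\mathbb E|p'(0)|\le Ad/\sigma_0,\qquad \mathbb E|p''(0)|\le Ad^2/\sigma_0^2.$$

If $\sigma_0=1$, then also $\mathbb E|p(\mathrm i\omega)|\le Ae^{d\omega}$ for all $\omega>0$.

*Proof.* For deterministic $p$, the first two bounds are Bernstein's inequality for the trigonometric polynomial $p(\sigma_0\sin t)$. The third is the Bernstein–Walsh inequality, since $\omega+\sqrt{1+\omega^2}\le e^\omega$ [11, 12].

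Each bound controls a linear functional of $p$ by the supremum norm. By the Hahn–Banach and Riesz theorems, the functional is integration against a measure whose total variation is at most the stated factor. Now take expectations under the integral. ∎

## 3 Constraints from problems with linear gradients

On $f=\sigma xy$ with $|\sigma|\le1$, we have $z_{2T}=U(\sigma)z_0$, where $U(\sigma)$ is the ordered product of the matrices

$$\begin{pmatrix}1&-\alpha_t\sigma\\ \beta_t\sigma&1\end{pmatrix}.$$

Starting from each basis vector gives

$$\mathbb E\,\sigma^2\|U(\sigma)\|_F^2\le2\varepsilon^2,\qquad \mathbb E|\sigma U_{kl}(\sigma)|\le\varepsilon. \tag{3.1}$$

Lemma 2.1 applied to $\sigma U_{11}$ recovers the classical bound

$$\varepsilon\ge 1/(2T+1). \tag{3.2}$$

**Lemma 3.1 (Progress needs long pairs).** For every integer $n\ge0$ and every $W\ge1$,

$$\mathbb P\Big(\sum_{i>n}q_{(i)}\le W\Big)\le e^2(4n+2)^2\,W\varepsilon^2.$$

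*Proof.* Call the event $\mathcal A$. We have

$$\det U(\sigma)=\prod_j(1-a_jc_j'\sigma^2)(1-a_j'c_j\sigma^2),$$

and both coefficients for pair $j$ lie in $[0,q_j]$. Let $\Pi$ be the product of the factors from the $n$ largest pairs.

On $\mathcal A$, for $\sigma^2\le1/(2W)$, the remaining factors have product at least $e^{-2}$. This uses $1-s\ge e^{-2s}$ on $[0,\frac12]$. Since $|\det U|\le\|U\|_F^2/2$, the polynomial $p=\mathbf 1_{\mathcal A}\,\sigma^2\Pi$ satisfies $\mathbb E|p(\sigma)|\le e^2\varepsilon^2$ on this interval. Its degree is at most $4n+2$, and $p''(0)=2\cdot\mathbf 1_{\mathcal A}$. Apply Lemma 2.1. ∎

**Lemma 3.2 (Long pairs are rare).** There is a universal $C_1$ such that, if $\varepsilon\le1$, then with probability at least $0.9$,

$$q_{(1)}\le T^{C_1},\qquad q_{(i)}\le(C_1T/i)^2\quad\text{for all }i\ge C_1\log T.$$

*Proof.* Set $\sigma=\mathrm i\omega$ and conjugate by $\operatorname{diag}(1,\mathrm i)$. The matrix of pair $j$ becomes

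$$\begin{pmatrix}1+\omega^2\alpha_{2j+1}\beta_{2j}&\omega(\alpha_{2j}+\alpha_{2j+1})\\ \omega(\beta_{2j}+\beta_{2j+1})&1+\omega^2\alpha_{2j}\beta_{2j+1}\end{pmatrix}.$$

All entries are nonnegative. One diagonal entry is $1+\omega^2q_j$ and the other is at least $1$. Hence $U_{11}U_{22}\ge\prod_j(1+\omega^2q_j)$. The AM–GM inequality, (3.1) and Lemma 2.1 give

$$\mathbb E\prod_j(1+\omega^2q_j)^{1/2}\le(\varepsilon/\omega)\,e^{3T\omega}.$$

Apply Markov's inequality and a union bound over $\omega=2^k/T\le1$, $k\ge0$. With probability at least $0.9$, all these $\omega$ satisfy

$$\prod_j(1+\omega^2q_j)\le T^{O(1)}e^{6T\omega}.$$

The choice $\omega=1/T$ bounds $q_{(1)}$. For $1\le q\le T^2$, choose $\omega\in[\frac1{2\sqrt q},\frac1{\sqrt q}]$ to get

$$\#\{j:q_j\ge q\}\lesssim T/\sqrt q+\log T.$$

This estimate is trivial for $q<1$ and extends to $q>T^2$ by monotonicity. Take $q=q_{(i)}$. ∎

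The next lemma is needed only for unbalanced schedules.

**Lemma 3.3 (Total stepsize).** Let $T\ge3$ and $\varepsilon\le\kappa/T$, where $1\le\kappa\le T$. With probability at least $0.9$, the schedule is $V$-bounded for a deterministic $V\asymp\kappa^2T\log^2T$.

*Proof.* Fix a player and put $\Gamma=\Gamma_P(0,2T)$. One off-diagonal entry of $\sigma U(\sigma)$ has second derivative $\pm2\Gamma$ at zero. By Lemma 2.1, $\Gamma\lesssim\kappa T$ with probability at least $0.99$.

Write this player's steps in pair $j$ as $h_j$ and $-h_j'$, where $0\le h_j'\le h_j$. Let

$$Q(\mu)=\prod_j(1-h_j\mu)(1+h_j'\mu).$$

The objective $\mu x^2/2$ or $-\mu y^2/2$ gives $\mathbb E|\mu Q(\mu)|\le\varepsilon$ for $\mu\in[0,1]$. Let $p(\mu)=\mu\prod_j(1-h_j^2\mu^2)$. Since $(1+h\mu)/(1+h'\mu)\le e^{(h-h')\mu}$ for $\mu\ge0$,

$$|p(\mu)|\le e^{\Gamma|\mu|}\,|\mu Q(|\mu|)|\qquad\text{on }[-1,1].$$

Set $\omega=1/(\kappa T\log T)$. The harmonic measure of $[-1,1]$ seen from $\mathrm i\omega$ is the probability measure

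$$d\nu=\frac{\omega\sqrt{1+\omega^2}}{\pi(\omega^2+\mu^2)\sqrt{1-\mu^2}}\,d\mu,$$

which satisfies $\int|\mu|\,d\nu\lesssim\omega\log(2/\omega)$. The Green function of the complement of $[-1,1]$ is at most $\omega$ at $\mathrm i\omega$. Subharmonicity of $\log|p|$ [12] and Jensen's inequality therefore give

$$\log|p(\mathrm i\omega)|\le(2T+1)\omega+\Gamma\int|\mu|\,d\nu+\log\int|\mu Q(|\mu|)|\,d\nu.$$

On the event above, the first two terms are $O(1)$. The last integral is at most $100\varepsilon$ with probability at least $0.99$. Since $|p(\mathrm i\omega)|\ge\omega^3\sum_jh_j^2$, we obtain

$$\sum_jh_j^2\lesssim\kappa^4T^2\log^3T.$$

Finally, $|\Gamma_P(s,t)|\le\Gamma+2\max_jh_j$. Take a union bound over the two players. ∎

## 4 Lower bounds from problems with nonlinear gradients

We first describe the patterns of stepsizes that a nonlinear objective can exploit.

**Definition 4.1 (Chain).** Let $m\ge4$ and $K\ge1$. A *$(K,m,R)$-chain* in a realization consists of an even time $s_1$ and pairs $j_1<\dots<j_K$ with $2j_1\ge s_1$. Write $P_r$ for the leader of pair $j_r$, $t_r=2j_r+1$ for its midpoint, and $s_{r+1}=2j_r+2$ for its end. We require:

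- **(C1)** Either $s_1=0$, or some stepsize in iteration $s_1-1$ has magnitude at least $m$.
- **(C2)** For each $r$, we have $c_{j_r}\ge m$ and
$$\Gamma_{P_r}(s_r,t_r)\ge2m+\max_{s_r\le t<t_r}\Gamma_{P_r}(s_r,t).$$
- **(C3)** For both players, $|\Gamma_P(s,t)|\le R$ whenever $s_1\le s\le t\le t_K$.

Let $B_r$ be the maximum in (C2), rounded up to a multiple of $m$. Then $0\le B_r\le R$ and $R\ge2m$.

In §5.2 we assign to each chain in a $V$-bounded realization a *label*, which takes at most $516V^2/m^2$ values. The *signature* of the chain consists of its label and the list $(P_r,B_r)_{r\le K}$.

**Lemma 4.2 (Amplification).** Let $\mathcal G$ be a set of $V$-bounded realizations, each having a $(K,m,R)$-chain with the same signature. There is a single $1$-smooth convex-concave $f$ in $2K+2$ variables, with a saddle point within distance $1$ of $z_0$, such that every realization in $\mathcal G$ gives

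$$\|\nabla f(z_{2T})\|^2\gtrsim\frac{m^4R}{V^7}\Big(\frac{m^4}{1536R^2}\Big)^K.$$

We prove this lemma in §5. There are at most $516(V/m)^2(4R/m)^K$ signatures, so choosing the most likely one gives the following.

**Corollary 4.3.** If with probability $p$ the schedule is $V$-bounded and has a $(K,m,R)$-chain, then

$$\varepsilon^2\gtrsim p\,\frac{m^6R}{V^9}\Big(\frac{m^5}{6144R^3}\Big)^K.$$

### 4.1 Balanced schedules

Put $\Lambda=b\log(8T)\ge2$ and fix

$$V=T^{C_1+3},\qquad K=\lceil10\log_2V\rceil,\qquad n=\lceil8(K+1)C_1\log T\rceil.$$

Let $C$ be a sufficiently large universal constant. Exponents written as $O(1)$ do not depend on $C$.

By (3.2), both theorems below are immediate if $\Lambda^C>9T$. We therefore assume $\Lambda^C\le9T$, so that $T$ is large and $b\le T$. Since $M_j\le b\sqrt{q_j}$, the conclusion of Lemma 3.2 implies

$$M_{(1)}\le bT^{C_1/2},\qquad M_{(i)}\le C_1bT/i\quad\text{for }i\ge C_1\log T. \tag{4.1}$$

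**Lemma 4.4 (Finding a chain).** Suppose that the sizes satisfy (4.1) and $\sum_{i>n}M_{(i)}^2>W$, where $W\ge\Lambda^CT$. Then the sizes determine an interval $I$ of pairs and numbers $N\ge1$, $H$, $m\ge4$ and $R\le V$ such that

$$NH^2\ge\frac W{\log T},\qquad m\ge\Lambda^{-O(1)}H,\qquad R\le\Lambda^{O(1)}\frac TN,\qquad\sum_{j\in I}\min(M_j,H)^2\le\Lambda^{O(1)}H^2.$$

Every $b$-balanced realization with these sizes is $V$-bounded and has a $(K,m,R)$-chain with $s_1=2j_0+2$ for some pair $j_0$. Moreover:

- The pairs $j_0,\dots,j_K$ lie in $J=\{j\in I:M_j\ge H/(2b)\}$, and $|J|\le\Lambda^{O(1)}$.
- Every other pair between $j_0$ and $j_K$ has size less than $H$.

*Proof.* **Choosing the scale.** Let $N$ maximize $iM_{(i)}^2$ over $i>n$, and put $H=M_{(N)}$. Summing the harmonic series gives $NH^2\ge W/\log T$ and

$$\sum_j\min(M_j,H)^2\le NH^2(1+\log T).$$

**Choosing the interval.** Form $w=\lfloor N/(K+1)\rfloor\ge4C_1\log T$ disjoint intervals, each containing at least $K+1$ pairs of size at least $H$. At most a quarter of them contain a pair of rank below $C_1\log T$. By (4.1), all other pairs have total size at most $C_1bT(1+\log T)$.

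Apply Markov's inequality to this total and to the truncated sum of squares. Some interval $I$ then satisfies

$$R:=2\sum_{j\in I}M_j\le\frac{8C_1bT(1+\log T)}w,\qquad\sum_{j\in I}\min(M_j,H)^2\le\frac{4NH^2(1+\log T)}w.$$

These are the claimed bounds. The second implies $|J|\le A$ for some $A=\Lambda^{O(1)}$. Set

$$m=\frac{H}{4b^2(A+1)}.$$

Since $H^2\ge W/(T\log T)\ge\Lambda^{C-1}$, we have $m\ge4$. Also $2\sum_jM_j\le V$ by (4.1), which gives $V$-boundedness and $R\le V$.

**Choosing the pairs.** Fix a realization. At most $A$ of the values $a_j$, $j\in I$, lie in $[\frac H{2b},\frac Hb]$. This range therefore contains an open interval $(a_*-2m,a_*)$ that avoids them all.

At least $K+1$ pairs in $I$ have $a_j\ge a_*$. Let $j_0<\dots<j_K$ be the first $K+1$ of them. Each lies in $J$ and has $c_j\ge a_j/b\ge m$. This gives (C1) and the first part of (C2).

The pairs in between have $a_j\le a_*-2m$, and hence $M_j<H$. By §2.1, the partial sums of $P_r$ from $s_r$ to any time before $t_r$ are at most $\Gamma_{P_r}(s_r,2j_r)+a_*-2m$. The sum up to $t_r$ is at least $\Gamma_{P_r}(s_r,2j_r)+a_*$. This proves (C2). Condition (C3) follows from the definition of $R$. ∎

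**Theorem 4.5 (The rate $1/T$ is optimal).** Consider a $b$-balanced slingshot schedule with deterministic sizes and independent pairs. Let $\tau\in\{0,\dots,T\}$ be any random index independent of the stepsizes. Then, with the supremum as in §2.1,

$$\sup\ \mathbb E\|\nabla f(z_{2\tau})\|^2\ge\frac1{(b\log 8T)^{C'}\,T}$$

for a universal constant $C'$.

*Proof.* Put $W=\Lambda^CT$. We first show that, for any such schedule,

$$\varepsilon\le1\quad\Longrightarrow\quad\sum_{i>n}M_{(i)}^2\le W. \tag{4.2}$$

Suppose that $\varepsilon\le 1$ but the sum exceeds $W$. The sizes are deterministic, so Lemma 3.2 shows that (4.1) holds. Apply Lemma 4.4. We will show that few signatures are likely.

Let $Z^2=\sum_{j\in I}\min(M_j,H)^2$. For each player, consider the net stepsizes of the pairs $j\in I$ with $M_j<H$. They are independent and lie in $[0,M_j]$, so their total variance is at most $Z^2/4$. By Kolmogorov's maximal inequality, with probability at least $1/2$, all their partial sums for both players are within $Z$ of their means.

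Work on this event, and fix $j_{r-1},j_r\in J$ and $P_r$. The sum $X=\Gamma_{P_r}(s_r,2j_r)$ is then confined to an interval of length $4Z$. Also $X\le B_r\le X+H+m$. So $B_r$ takes at most

$$(4Z+H)/m+2=\Lambda^{O(1)}$$

values. Hence at most $V^2\Lambda^{O(K)}$ signatures occur on this event.

On the other hand,

$$m^4/R^2\ge\Lambda^{-O(1)}(NH^2/T)^2\ge\Lambda^{2C-O(1)}.$$

Apply Lemma 4.2 to the most likely of these signatures. For large $C$ this gives

$$\varepsilon^2\gtrsim V^{-9}\Lambda^{(2C-O(1))K}\ge V^{-9}2^K\ge V,$$

which contradicts $\varepsilon\le1$. This proves (4.2).

Now let $\bar\varepsilon$ be the error of the schedule stopped at $\tau$. We may assume $\bar\varepsilon^2\le1/(2T+2)$. The values $k$ with $\mathbb P(\tau=k)\ge1/(2T+2)$ carry total probability at least $1/2$.

For each such $k$, independence shows that the schedule truncated after $k$ pairs has error at most $1$. So (4.2) applies to it. Since $q_j\le M_j^2$, Lemma 3.1 for the stopped schedule gives $\bar\varepsilon^2\gtrsim1/(n^2W)$. ∎

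When $\tau$ is uniform on $\{0,\dots,T-1\}$, the left side of Theorem 4.5 is exactly the quantity that [1, §4.1] bounds by $O(1/T)$.

**Theorem 4.6 (Arbitrary randomness).** Every almost surely $b$-balanced slingshot schedule, with any joint distribution of sizes and stepsizes, satisfies

$$\varepsilon^2\ge(b\log 8T)^{-C'}\,T^{-6/5}$$

for a universal constant $C'$.

*Proof.* Assume $\varepsilon\le1$ and put $W=\Lambda^CT^{6/5}$. If $\sum_{i>n}M_{(i)}^2\le W$ with probability at least $1/2$, then Lemma 3.1 finishes the proof.

Otherwise, by Lemma 3.2, Lemma 4.4 applies with probability at least $0.4$. Since $N\ge1$, the resulting chain satisfies

$$\frac{m^5}{R^3}\ge\Lambda^{-O(1)}\frac{(NH^2)^{5/2}}{T^3}\ge\Lambda^{5C/2-O(1)}.$$

Round $m$ down and $R$ up to powers of two, which preserves the chain. Some choice of $(m,R)$ has probability $\gtrsim1/\log^2V$. For large $C$, Corollary 4.3 gives

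$$\varepsilon^2\gtrsim V^{-9}2^K/\log^2V\ge V/\log^2V,$$

a contradiction. ∎

### 4.2 All slingshot schedules

Without balance, a chain of length one already rules out the optimal rate.

**Theorem 4.7 (No full acceleration).** Every random slingshot schedule satisfies $\varepsilon^2\gtrsim T^{-1.96}$.

*Proof.* By (3.2), we may assume that $T$ is large. Put $\kappa=T^{0.02}$ and suppose $\varepsilon\le\kappa/T$.

Lemma 3.1 with $n=0$ gives $\sum_jq_j\gtrsim T^2/\kappa^2$ with probability at least $0.9$. With probability at least $0.7$, the conclusions of Lemmas 3.2 and 3.3 hold as well. On this event,

$$\frac{T^2}{\kappa^2}\lesssim q_{(1)}\log T+\sum_i\min\Big(q_{(1)},\frac{C_1^2T^2}{i^2}\Big)\lesssim q_{(1)}\log T+T\sqrt{q_{(1)}}.$$

So some pair $j$ has $a_jc_j\ge q$, for a deterministic $q\asymp T^2/\kappa^4$. Take $V\asymp\kappa^2T\log^2T$ from Lemma 3.3 and put $m=q/(4V)\ge4$. Since $a_j,c_j\le V$, both are at least $4m$.

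Let $P$ be the leader of pair $j$. Let $s_1$ be the end of the latest earlier pair $i$ that is led by $P$ and has $a_i'\ge a_j/2$. If there is no such pair, let $s_1=0$. Then (C1) holds.

By §2.1, the partial sums of $P$ from $s_1$ to any time up to $2j$ are at most $\Gamma_P(s_1,2j)+a_j/2$. So (C2) holds too, and we have a $(1,m,V)$-chain. Corollary 4.3 gives

$$\varepsilon^2\gtrsim(m/V)^{11}\gtrsim\kappa^{-88}\log^{-44}T=T^{-1.76}\log^{-44}T.$$

For large $T$, this contradicts $\varepsilon^2\le T^{-1.96}$. ∎

## 5 Proof of the amplification lemma

### 5.1 Convex-concave interpolation

For a Lipschitz convex-concave function $\Phi$, write $\partial\Phi=\partial_x\Phi\times\partial_y(-\Phi)$. Its *saddle envelope* is

$$f(x,y)=\min_{x'}\max_{y'}\ \Phi(x',y')+\tfrac12\|x'-x\|^2-\tfrac12\|y'-y\|^2.$$

We use two standard facts [13, 14]. The envelope is convex-concave and $1$-smooth. Its field $F=(\nabla_xf,-\nabla_yf)$ is the unique solution of $F(z)\in\partial\Phi(z-F(z))$.

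A *data point* $i$ consists of a position $z_i$, a field value $F_i=(g_i,k_i)$ and a number $\phi_i$. Put $(\hat x_i,\hat y_i)=\hat z_i=z_i-F_i$. We say that $\Phi$ *generates* the data point if $F_i\in\partial\Phi(\hat z_i)$ and $\phi_i=\Phi(\hat z_i)$. In that case the envelope has $F(z_i)=F_i$.

The *slack* between two data points is

$$S(i,j)=\phi_j-\phi_i+\langle g_i,\hat x_i-\hat x_j\rangle+\langle k_j,\hat y_j-\hat y_i\rangle.$$

**Lemma 5.1.** A bounded family of data points is generated by some Lipschitz convex-concave $\Phi$ if and only if $S(i,j)\ge0$ for all $i,j$.

*Proof.* Necessity follows from

$$\phi_i+\langle g_i,\hat x_j-\hat x_i\rangle\le\Phi(\hat x_j,\hat y_i)\le\phi_j-\langle k_j,\hat y_i-\hat y_j\rangle.$$

For sufficiency, first take a finite family. Let $\Phi(x,y)$ be the mixed value of the matrix game

$$A_{ij}(x,y)=\phi_i+\langle g_i,x-\hat x_i\rangle-\langle k_j,y-\hat y_i\rangle,$$

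in which the row player maximizes. By the minimax theorem, $\Phi$ is a maximum of affine functions of $x$ and a minimum of affine functions of $y$. It is also Lipschitz.

Playing row $l$ gives $\Phi(x,\hat y_l)\ge\phi_l+\langle g_l,x-\hat x_l\rangle$. Moreover,

$$A_{il}(\hat x_l,y)=\phi_l-\langle k_l,y-\hat y_l\rangle-S(i,l),$$

so playing column $l$ gives $\Phi(\hat x_l,y)\le\phi_l-\langle k_l,y-\hat y_l\rangle$. Thus $\Phi$ generates point $l$.

For an infinite bounded family, the interpolants of its finite subfamilies are uniformly Lipschitz and uniformly locally bounded. Convex-concavity and generating a given point are preserved by locally uniform limits. By Arzelà–Ascoli and the finite intersection property, there is a common interpolant. ∎

**Adding a coordinate.** Suppose that we append a scalar coordinate with positions $p_i$, field values $g_i$ and numbers $\psi_i$. Put $\hat p_i=p_i-g_i$ and

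$$D(i,j)=\psi_j-\psi_i-g_i(\hat p_j-\hat p_i).$$

If the coordinate belongs to $x$, add $\psi_i$ to $\phi_i$; then $S(i,j)$ changes by $D(i,j)$. If it belongs to $y$, subtract $\psi_i$; then $S(i,j)$ changes by $D(j,i)$.

We call $\min\{D(i,j),D(j,i)\}$ the *contribution* of the coordinate between $i$ and $j$. It is a lower bound on the change of slack in both orders, whichever player owns the coordinate. A negative contribution of one player can therefore be paid for by a positive contribution of the other.

For either player, GDA updates the coordinate by $p\leftarrow p-\gamma_tg$, where $\gamma_t$ is the owner's stepsize.

### 5.2 Three gadgets

Fix one chain with the common signature in each realization in $\mathcal G$. A *state* is a realization together with a time. The times $s_r,t_r$ always refer to the state's own realization.

We add one more state $*$, which will be the saddle point and counts as earlier than every time. A coordinate is *at rest* if $(p,g,\psi)=(0,0,0)$. All coordinates are at rest at $*$.

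**The clock.** This gadget separates the states before $s_1$ from the later ones, even if the partial sums of the stepsizes repeat.

Its owner is the player in (C1), or $x$ if $s_1=0$. Put $\mu=1/(8V)$. There are two coordinates $\xi,\eta$, both starting at $1$, with field values $\mu\xi$ and $2\mu\eta$. Thus

$$\xi_t=\prod_{i<t}(1-\mu\gamma_i),\qquad\eta_t=\prod_{i<t}(1-2\mu\gamma_i).$$

Both stay in $[\frac12,2]$, by $V$-boundedness and the inequality $-s-s^2\le\log(1-s)\le-s$ for $|s|\le\frac12$.

The *reading* $\rho=2\log\xi-\log\eta$ is $5$-Lipschitz on this square. A step $\gamma$ increases it by

$$\log\Big(1+\frac{\mu^2\gamma^2}{1-2\mu\gamma}\Big)\in\big[\tfrac12\mu^2\gamma^2,\ 2\mu^2\gamma^2\big].$$

So $\rho_t$ is nondecreasing and lies in $[0,1]$. Put $\delta=m^2/(256V^2)$. The step in (C1) increases the reading by at least $2\delta$.

Let $\theta$ be $\rho_{s_1-1}$ rounded up to a multiple of $\delta$, or $\theta=-\delta$ if $s_1=0$. The *label* of the chain is the owner together with $\theta$. It takes at most $2(1/\delta+2)\le516V^2/m^2$ values.

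Throughout $\mathcal G$, readings are at most $\theta$ before $s_1$ and at least $\theta+\delta$ from $s_1$ on. The clock positions of these two groups of states are therefore at least $\delta/5$ apart. The same holds between $*$ and the later group.

For the coordinate with curvature $\chi\in\{\mu,2\mu\}$, set $\psi=\chi(1-\chi)p^2/2$. Then

$$D(i,j)=\chi(1-\chi)(p_i-p_j)^2/2\ge\mu(p_i-p_j)^2/4.$$

Hence the clock's total contribution is always nonnegative. Between a state before $s_1$ and a state from $s_1$ on, it is at least

$$E_0=\mu\delta^2/100\gtrsim m^4/V^5. \tag{5.1}$$

**The probe.** Given $r$ and a budget $E>0$, this gadget detects the leader's long step in pair $j_r$.

It is one coordinate, owned by $P_r$. Put $v^2=E/(3R)$ and $B=B_r$, and let

$$\Psi(s)=-vs+\tfrac12\big(s-v(B+1)\big)_+^2.$$

The probe is at rest before $s_r$. At times $s_r,\dots,t_r$ it is *active*, with

$$g=-v+\tfrac12(p-vB)_+,\qquad\psi=\Psi(\hat p).$$

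Substitution shows that $g=\Psi'(\hat p)$.

By (C2) and induction on $t$, its position is $p_t=v\,\Gamma_{P_r}(s_r,t)$. This is at most $vB$ before $t_r$ and at least $v(B+m)$ at $t_r$. So at time $t_r$ we have $\hat p=v(B+1)+\zeta$ and $g=-v+\zeta$ for some $\zeta\ge vm/2$.

Suppose first that $i$ is active. Then $D(i,j)$ is a Bregman divergence of the $1$-smooth convex function $\Psi$. This includes the case where $j$ is at rest, because $\Psi(0)=0$. So $D(i,j)\ge\frac12(\Psi'(\hat p_i)-\Psi'(\hat p_j))^2$. This is at least $\zeta^2/2$ when exactly one of the two states is at time $t_r$.

Suppose instead that $i$ is at rest and $j$ is active. Then $D(i,j)=\Psi(\hat p_j)$. This is at least $-v^2(B+1)$ if $j$ is before $t_r$. If $j$ is at time $t_r$, it equals

$$-v^2(B+1)-v\zeta+\zeta^2/2\ \ge\ \zeta^2/4-v^2(B+2).$$

Note that $v^2(B+2)\le E$. We conclude that the probe contributes at least $-E$ between a resting state and an active one, and at least $0$ otherwise. When exactly one of the states is at time $t_r$, these bounds improve by

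$$\frac{v^2m^2}{16}=\frac{Em^2}{48R}. \tag{5.2}$$

**The spring.** Given $r$ and a budget $\lambda>0$, this gadget stores the follower's long step in pair $j_r$.

It is one coordinate, owned by that follower. If $r<K$, we define it up to time $t_{r+1}$ and put $\bar R=R$. If $r=K$, we define it up to time $2T$ and put $\bar R=V$. Let $G=\sqrt\lambda$ and $u=mG/(8\bar R)$. There are three kinds of states:

| State | $p$ | $g$ | $\psi$ |
|---|---|---|---|
| *early* (before $t_r$) | $0$ | $0$ | $0$ |
| *kick* (at $t_r$) | $0$ | $G$ | $0$ |
| *late* (after $t_r$) | $-c_{j_r}G+u\,\Gamma(s_{r+1},t)$ | $-u$ | $-u\hat p-umG/2$ |

Here $\Gamma$ sums the owner's stepsizes, so the positions follow the GDA update.

The kick has $\hat p=-G$. Every late state has

$$\hat p\le-mG+u(\bar R+1)\le-\tfrac34mG\le-G,$$

and hence $\psi\ge umG/4$. Direct substitution gives $D=0$ between states of the same kind, and

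$$\begin{aligned}
D(\text{early},\text{kick})&=0,& D(\text{kick},\text{early})&=-G^2,\\
D(\text{early},\text{late})&=\psi,& D(\text{late},\text{early})&=umG/2,\\
D(\text{kick},\text{late})&=\psi-G(\hat p+G),\quad& D(\text{late},\text{kick})&=umG/2-uG,
\end{aligned}$$

where $\hat p$ and $\psi$ refer to the late state.

So the spring contributes $-\lambda$ between an early state and a kick. Since $m\ge4$, its contribution between a late state and a state of another kind is at least

$$\frac{umG}4=\frac{\lambda m^2}{32\bar R}. \tag{5.3}$$

### 5.3 Assembling the instance

Define

$$\lambda_1=\frac{E_0m^2}{48R},\qquad\lambda_{r+1}=\lambda_r\,\frac{m^4}{1536R^2}.$$

For each $r\le K$, we construct a Lipschitz convex-concave $\Phi_r$ that generates the zero data point $*$, together with an initial point of norm $\sqrt2$. GDA on the envelope of $\Phi_r$ will have the following property.

> **(P$_r$)** Between any state at time $t_r$ and any state before $t_r$, the slack is at least $\lambda_r$ in both orders.

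**Base case.** Take the clock and probe $1$ with budget $E_0$, on all states up to time $t_1$. By (5.1), the clock pays for the probe's negative contributions. So all slacks are nonnegative, and Lemma 5.1 provides $\Phi_1$.

The prescribed positions follow the GDA update. By induction on time, GDA on the envelope reproduces them for every realization in $\mathcal G$. Property (P$_1$) follows from (5.2).

**Inductive step.** Let $r<K$. Take the data that $\Phi_r$ generates along its own GDA trajectories up to time $t_{r+1}$. We need no information about these trajectories after $t_r$, because Lemma 5.1 makes all their slacks nonnegative. The data are bounded, because $\Phi_r$ is Lipschitz and the stepsizes are bounded.

Append spring $r$ with budget $\lambda_r$, and probe $r+1$ with budget $E=\lambda_rm^2/(32R)$. There are two kinds of negative contribution:

- The spring costs $\lambda_r$ between a state at $t_r$ and an earlier state. This is paid for by (P$_r$).
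- The probe costs at most $E$ between a state after $t_r$ and a state up to $t_r$. This is paid for by (5.3).

So Lemma 5.1 provides $\Phi_{r+1}$, and GDA on its envelope again reproduces the data. The surplus (5.2) has not been spent and equals $\lambda_{r+1}$. This proves (P$_{r+1}$).

**Last step.** Take the data generated by $\Phi_K$ up to time $2T$, and append spring $K$ with budget $\lambda_K$. By (P$_K$), all slacks are nonnegative. Let $f$ be the envelope of an interpolant.

The origin is a saddle point of $f$, because the data include $*$. For every realization in $\mathcal G$, the last spring is in a late state at time $2T$. Hence

$$\|\nabla f(z_{2T})\|^2\ge u^2=\frac{m^2\lambda_K}{64V^2}=\frac{E_0R}{2V^2}\Big(\frac{m^4}{1536R^2}\Big)^K.$$

Replacing $f(z)$ by $f(\sqrt2z)/2$ and $z_0$ by $z_0/\sqrt2$ makes the initial distance $1$ and halves this bound. The construction uses two clock coordinates, $K$ probes and $K$ springs. Together with (5.1), this proves Lemma 4.2. ∎

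## 6 Discussion

On quadratics, balanced slingshot schedules with deterministic sizes achieve the optimal rate $1/T^2$ [1]. On general smooth convex-concave problems, their best rate is $\widetilde\Theta(1/T)$. This differs from convex minimization, where part of the stepsize acceleration for quadratics survives on general objectives [3].

**Separating the long steps.** Our construction uses the adjacency of the leader's and follower's forward steps. It does not cover general signed schedules, which could insert many damping steps between the two. We do not know whether any such schedule attains $O(1/T^2)$.

**Random timing and imbalance.** By Theorem 4.5, a slingshot schedule with a polynomially better rate must use random sizes, dependence between pairs, or polynomially unequal forward steps. Theorems 4.6 and 4.7 limit what these can achieve, but we have not determined the exact exponents.

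**Adaptivity.** Our bounds do not cover stepsizes chosen from the observed gradients, nor the rule that outputs the iterate with the smallest observed gradient.
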